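# Annealing the Doubly Penalized Stackelberg Problem: A Hidden Cardinality Penalty, Its Removal, and the Critical Cooling Rate

Claude

*Autonomous unpublished manuscript*

***Abstract*—Aiyoshi and Shimizu reduced the constrained Stackelberg problem to the global minimization of one doubly penalized function, and left that minimization open. This note studies continuous-time simulated annealing on their function. We assume smooth data, a convex follower, a compact connected constraint set with linearly independent active constraints, and monotone schedules obeying stated growth and regularity conditions. Under slow cooling, annealing minimizes the leader's cost plus a schedule-dependent multiple of the number of the follower's positive multipliers, so it can solve the wrong problem. One explicit term removes this bias, however fast the barrier parameters decrease. For the corrected process we determine the critical logarithmic rate for the product of the inverse temperature and the exterior penalty weight. Below it, the process converges in probability to the global optimistic solutions. Above it, if the solution is unique, the process is trapped elsewhere with positive probability.**

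## I. Introduction and Motivation

This note is concerned with global solutions of the static constrained Stackelberg problem

$$\min_{x,y}\ F(x,y) \tag{1a}$$

$$\text{subject to } G(x,y)\le 0, \tag{1b}$$

$$y\in\arg\min_{y'}\{f(x,y')\mid g(x,y')\le 0\}, \tag{1c}$$

where $x\in R^N$ belongs to the leader and $y\in R^n$ to the follower. Ties in (1c) are broken in the leader's favor. We write $z=(x,y)$ and denote the slacks by $h_i=-g_i$ $(i\le m)$ and $\ell_j=-G_j$ $(j\le M)$.

Aiyoshi and Shimizu [1] gave the follower the barrier function $p=f+r\sum_i\varphi(h_i)$ and penalized its stationarity condition. With the standard choices of penalty functions, their one-level objective is

$$Q=F+t\sum_j\frac1{\ell_j}+r\sum_i\varphi(h_i)+s\|\nabla_yp\|^2 . \tag{2}$$

We treat both $\varphi(h)=-\log h$ and $\varphi(h)=1/h$, writing $\varphi'(h)=-h^{-\nu}$ with $\nu=1$ or $2$.

For a unique response, and under constraint qualifications, it is proved in [1] that accumulation points of global minimizers of $Q$ solve (1) as $r,t\to0$ and $s\to\infty$, *whatever the relative rates*. That paper ends by noting that $Q$ is nonconvex and asking for a technique that finds its global minimum. Later work on barrier smoothing [2]–[4] reaches stationary points or presupposes global solutions of the smoothed problems. Global methods such as [5] solve a sequence of nonconvex subproblems globally, and the bilevel annealing scheme of [6] is heuristic.

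The classical way to make a gradient method global is to add slowly vanishing noise [7]–[9]. We therefore let $r,s,t$ and an inverse temperature $\beta$ vary together with the time $\tau$, and study

$$dz_\tau=-\nabla Q_\theta(z_\tau)\,d\tau+\sqrt{2/\beta}\,dW_\tau , \tag{3}$$

$$Q_\theta=Q-\frac\theta\beta\sum_i\log\kappa_i,\qquad \kappa_i=1+\frac{\nu r}{h_i^{\nu+1}}. \tag{4}$$

Here $W$ is a Brownian motion. The choice $\theta=0$ gives the function of [1], and $\theta=1$ gives our correction. The follower's problem is never solved along the way.

Our results hold under assumptions i)–vii) of Section II.

1. For $\theta=0$ and $\beta s=o(\log\tau)$, the relative rates matter. If $c=\lim\log(1/r)/(\nu\beta)$ is finite, the process minimizes $F+c\,n_+$ over the feasible set of (1), where $n_+$ counts the follower's positive multipliers. If $r$ decreases polynomially or faster, it minimizes $\|\nabla_yf\|$ instead.
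2. For $\theta=1$, there is no limit on how fast $r$ and $t$ may decrease. The process converges to the global solutions if $\limsup d\beta s/\log\tau<1$. The constant $d$ is a mountain-pass depth of the follower's optimality residual and does not depend on $F$. The response need not be unique, and the feasible set of (1) may be disconnected.
3. The constant $d$ is exact whenever the solution of (1) is unique.

The bias comes from volume. Near a response with a positive multiplier, $\nabla_yp$ is small only in a boundary layer of thickness $r^{1/\nu}$. This is irrelevant to a minimizer, but it reduces the time that a diffusion spends there.

The closest earlier results are the critical-depth theorems of Hajek [8] and of Holley, Kusuoka, and Stroock [9] for a fixed energy. We use the latter's method of spectral gaps and $L^2$ estimates. Uniformly convergent time-dependent energies are treated in [10]. Annealing with a growing penalty on a finite state space, where a logarithmic bound on $\beta s$ already appears, is treated in [11], [12]. These results do not cover (3), whose potential is singular and whose wells collapse onto the boundary.

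Correcting a stiff constraint by the logarithm of a Jacobian goes back to Fixman [13]. Thin wells that retain their mass also occur in approximations of sticky diffusions [14]. The coordinate $h_i-\lambda_i$ used below is Minty's parametrization [15]. To our knowledge, the three results above are new.

## II. Theoretical Results

Let $K=\{z\mid G\le0,\ g\le0\}$ and $D=\{z\mid G<0,\ g<0\}$. The assumptions on the problem are as follows.

i) $F,G,f,g$ are of class $C^\infty$, and $f,g$ are convex in $y$.

ii) $K$ is compact and connected, and (1) has a feasible point.

iii) At every point of $K$, the vectors $\nabla_yg_i$ of the follower's active constraints are linearly independent.

iv) At every point of $K$, the gradients in $z$ of all active constraints of both players are linearly independent.

Compared with [1], we add smoothness, connectedness, and iv). We drop uniqueness of the response and density of the strictly feasible leader decisions.

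Define

$$P(z,\lambda)=\Big\|\nabla_yf+\sum_i\lambda_i\nabla_yg_i\Big\|^2,\qquad \Gamma=\{(z,\lambda)\in K\times R^m_+\mid \lambda_ih_i=0\ \text{for all } i\},$$

and let $R(z)=\min\{P(z,\lambda)\mid(z,\lambda)\in\Gamma\}$ be the follower's optimality residual. Put $\lambda^r_i(z)=r/h_i^\nu$ and $P^r(z)=P(z,\lambda^r(z))=\|\nabla_yp\|^2$. By iii) and compactness,

$$c_0\|\lambda\|^2-C\le P(z,\lambda)\le C(1+\|\lambda\|^2) \tag{5}$$

on $\Gamma$, and also for $\lambda=\lambda^r(z)$ with $r\le1$. Here and below, $c_0,c_1,C$ are positive constants independent of $\tau$.

It follows that $R$ is lower semicontinuous. The compact set $S=\{R=0\}$ is the feasible set of (1). Each $z\in S$ has a unique multiplier, continuous in $z$, and $n_+(z)$ denotes the number of its positive components. Let $S^*$ be the solution set of (1).

Fix $z^*\in S$ and define the *critical depth*

$$d=\inf\{\delta\ge0\mid \text{each } z\in K \text{ lies in the same component of } \{R\le R(z)+\delta\} \text{ as } z^*\}. \tag{6}$$

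It is finite because $R$ is bounded and $K$ is connected. It does not depend on $z^*$, since an admissible $\delta$ places all of $S$ in one component of $\{R\le\delta\}$.

For the schedules, write

$$B=\beta s,\qquad w=r^{1/\nu},\qquad \rho=r^{1/(\nu+1)},\qquad \sigma=-\frac{d}{d\tau}\big(\rho+t^{1/2}+s^{-1}\big).$$

v) The parameters are positive, smooth, and monotone, with $r,t\to0$, $\beta,s\to\infty$, and $s(t+\rho)\to0$. Moreover, $\sigma=O(\tau^{-1+\eta})$ for every $\eta>0$.

vi) $B=O(\log\tau)$, and $\dot B=O(\tau^{-1+\eta})$ for every $\eta>0$.

vii) $\log s=o(\beta)$.

For example, one may take $\beta=s=(\log\tau)^{1/3}$ and let each of $r,t$ be $\tau^{-a}$ with $a>0$, or $e^{-\tau}$, or $\exp(-e^\tau)$.

Assumptions i)–v) are in force throughout. The process starts at any point of $D$, at a time $\tau_0$ for which $\beta,s\ge1\ge t$ and $r$ is below a small constant determined by the data.

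We first record some geometry. By iv), the slacks active at $\bar z\in K$ can be completed, by functions $v_k$ vanishing at $\bar z$, to coordinates on a small cube where the other slacks are bounded away from zero. We call these *standard coordinates*. They show that $D$ is dense in $K$ and connected.

By iv) and a partition of unity, there are also $\delta_0>0$ and, for each slack $a$, a smooth vector field $X_a$ on $K$ such that, for each slack $a'$,

$$X_a\cdot\nabla a'=\begin{cases}1,&a'=a,\\0,&a'\ne a,\end{cases}\qquad\text{wherever } a'\le\delta_0. \tag{7}$$

The variable $\xi_i=h_i-\lambda_i^r$ increases from $-\infty$ to $\infty$ with $h_i$, and

$$d\xi_i=\kappa_i\,dh_i,\qquad h_i-\xi_i^+=\lambda_i^r-\xi_i^-=\min(h_i,\lambda_i^r)\le\rho. \tag{8}$$

Put $\kappa=\prod_i\kappa_i$, $E=Q/s$, and $V=\beta Q_\theta=BE-\theta\log\kappa$. Let $\pi_\tau$ be the probability measure on $D$ with density proportional to $e^{-V}$. Cover $K$ by standard cubes and use (5) and (8). This gives

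$$\int_De^{-P^r/2}\kappa\,dz\le C,\qquad\text{and hence}\qquad\int_{\{P^r\ge a\}}e^{-V}dz\le Ce^{C\beta-(B-1/2)a}. \tag{9}$$

Every limit of pairs $(z,\lambda^r(z))$ with $r\to0$ lies in $\Gamma$. So by (5), for closed $A\subset K$,

$$\liminf_{r\to0}\ \inf_{A\cap D}P^r\ge\min_AR. \tag{10}$$

For fixed $\tau$, the function $e^{-V}$ vanishes at $\partial D$ faster than any power of the smallest slack. Thus the integrations by parts below have no boundary terms.

In the first three lemmas, $u$ is any Lipschitz function on $K$, and

$$\mathcal E(u)=\int\|\nabla u\|^2e^{-V},\qquad \mathcal N(u)=\int\big(Bu^2+|u|\,\|\nabla u\|\big)e^{-V}.$$

In Lemmas 1 and 2 we abbreviate $\lambda^r$ to $\lambda$.

*Lemma 1:* There is a constant $\Lambda$ such that, for the *core* $\mathcal C=\{z\in D\mid\lambda_i<\Lambda\text{ for all }i\}$,

$$\int u^2(1+\|\lambda\|^2)\,\omega e^{-V}\le C\int_{\mathcal C}u^2\omega e^{-V}+\frac{Cw}{B}\int|u|\,\|\nabla u\|\,\omega e^{-V}. \tag{11}$$

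Here $\omega$ is either $1$ or one of the functions $\omega_i=1/(h_i^{\nu+1}+r)$.

*Proof:* Let $\psi$ be a smooth cutoff equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$, and put

$$Y=\sum_ih_i\,\psi(h_i/w)\,X_{h_i}.$$

Then $\|Y\|\le Cw$ and $|\operatorname{div}Y|\le C$. Since $\lambda_i\le1$ when $h_i\ge w$, (7) gives $Y\cdot\nabla\lambda_i=-\nu\lambda_i+O(1)$. Therefore

$$Y\cdot\nabla P^r=-2\nu P^r+O\big((1+\|\lambda\|)(1+w\|\lambda\|)\big).$$

The derivatives along $Y$ of $F$, $t/\ell_j$, $\log\kappa_i$, and $\log\omega$ are bounded, and that of $r\varphi(h_i)$ is $O(w\lambda_i)$. As $w$ is small, (5) yields

$$-Y\cdot\nabla V+\operatorname{div}Y+Y\cdot\nabla\log\omega\ge B(c_1\|\lambda\|^2-C).$$

The integral of $\operatorname{div}(u^2\omega e^{-V}Y)$ vanishes, so

$$B\int u^2(c_1\|\lambda\|^2-C)\,\omega e^{-V}\le Cw\int|u|\,\|\nabla u\|\,\omega e^{-V}.$$

Choose $\Lambda$ so that $c_1\|\lambda\|^2-C\ge\frac12c_1(1+\|\lambda\|^2)$ outside the core. This proves (11). ∎

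The next lemma controls the change of the potential in time. It involves $\dot\rho$ rather than $\dot r/r$, which is why $r$ may decrease so fast.

*Lemma 2:* We have $B\int u^2|E|e^{-V}\le C\mathcal N(u)$ and

$$\Big|\int u^2\,(\partial_\tau V-\dot BE)\,e^{-V}\Big|\le C\sigma\,e^{(1-\theta)CB}\,\mathcal N(u). \tag{12}$$

*Proof:* Regard $V$ as a function of the parameters $B$, $1/s$, $t$, and $r$. By Lemma 1,

$$B\int u^2(1+\|\lambda\|^2)e^{-V}\le C\mathcal N(u). \tag{13}$$

*The Parameters $B$, $1/s$, and $t$:* By (7),

$$-X_{\ell_j}\cdot\nabla V=\beta t/\ell_j^2+O\big(B(1+\|\lambda\|^2)\big).$$

Integrating by parts and using (13), we get $\int u^2\beta t\,\ell_j^{-2}e^{-V}\le C\mathcal N(u)$. We also have

$$\frac1\ell\le t^{-1/2}\Big(1+\frac t{\ell^2}\Big),\qquad \frac t\ell\le1+\frac{t^2}{\ell^2},\qquad|\varphi(h_i)|\le C(\lambda_i/r)^{1/2}.$$

The first inequality gives $\int u^2|\partial_tV|e^{-V}\le Ct^{-1/2}\mathcal N(u)$. Since $st$ is bounded, the other two give $\int u^2|\partial_{1/s}V|e^{-V}\le C\mathcal N(u)$. Together with (5) and (13), they also give the bound for $E$.

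*The Parameter $r$:* Let

$$b(h)=\frac h{h^{\nu+1}+\nu r},\qquad Z=\sum_ib(h_i)X_{h_i},\qquad\mathcal D=\partial_r+Z\cdot\nabla.$$

Considering $h\le\rho$ and $h\ge\rho$ separately shows that $0\le b\le\rho/r$. Since $b(h_i)\kappa_i=h_i^{-\nu}$, wherever $h_i\le\delta_0$ we have

$$\mathcal D\lambda_i=b(h_i),\qquad\mathcal D\log\kappa_i=-b'(h_i).$$

Elsewhere, all four quantities are $O(\rho/r)$. Also $\operatorname{div}Z=\sum_ib'(h_i)+O(\rho/r)$ and $r^{-1/2}\le\rho/r$. Consequently,

$$\mathcal DV-\operatorname{div}Z=O(\rho/r)\,B(1+\|\lambda\|^2)-(1-\theta)\sum_ib'(h_i).$$

Integration by parts gives

$$\int u^2\,\partial_rV\,e^{-V}=\int\big[u^2(\mathcal DV-\operatorname{div}Z)-2u\,Z\cdot\nabla u\big]e^{-V}.$$

For $\theta=1$, the right side is $O(\rho/r)\mathcal N(u)$ by (13). As $\dot r\rho/r=(\nu+1)\dot\rho$, this proves (12).

For $\theta=0$, we have $|b'(h_i)|\le2\omega_i$, so it remains to show that

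$$\int u^2\omega_ie^{-V}\le e^{CB}(\rho/r)\,\mathcal N(u).$$

Since $w\omega_i\le\rho/r$, Lemma 1 reduces this to the integral over the core. Cover $K$ by finitely many standard cubes. If $h_i$ is not a coordinate of a cube, then $\omega_i$ is bounded there.

Otherwise, the core meets each $h_i$-coordinate line either in the empty set or in an interval whose length is bounded below. On such an interval $V$ varies by at most $CB$, and

$$\sup u^2\le C\int\big(u^2+|u|\,|\partial_{h_i}u|\big)\,dh_i,\qquad\int\omega_i\,dh_i\le C\rho/r.$$

Integrating over the other coordinates finishes the proof. ∎

*Lemma 3:* Let $\eta>0$. For all large $\tau$,

$$\operatorname{Var}_{\pi_\tau}(u)\le C_\tau\int\|\nabla u\|^2d\pi_\tau,\qquad C_\tau=\begin{cases}e^{(d+\eta)B},&\theta=1,\\ e^{CB},&\theta=0.\end{cases} \tag{14}$$

If $\theta=1$, the integral of $e^{-V}$ over any fixed neighborhood of $\bar z\in K$ is at least $e^{-B(R(\bar z)+\eta)}$ for large $\tau$.

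*Proof:* Let $\theta=1$ and $\eta<1$. It suffices to prove the assertions with $O(\eta)$ in place of $\eta$. As $s\to\infty$, constants and factors $e^{O(\beta)}$ can be absorbed into $e^{\eta B}$. Put

$$d\mu=\kappa\exp\Big(-\beta t\sum_j1/\ell_j\Big)dz.$$

*Local Estimates:* Given $\bar q=(\bar z,\bar\lambda)\in\Gamma$, take a standard cube of half-side $2a$ at $\bar z$. Let $O$ be the open set of pairs $(z,\lambda)$ such that $z$ lies in this cube and its coordinates satisfy

$$|h_i-\lambda_i+\bar\lambda_i|<a,\qquad|\ell_j|<a,\qquad|v_k|<a.$$

The corresponding *cell* is $O^r=\{z\in D\mid(z,\lambda^r(z))\in O\}$. By (8), once $\rho<a$, the cell is a fixed box in the coordinates $(\xi,\ell,v)$, and its pairs $(z,\lambda^r(z))$ lie within $Ca$ of $\bar q$. Choose $a$ so small that $|P-P(\bar q)|\le\eta$ at these pairs and on $O\cap\Gamma$. Then

$$e^{-V}dz=e^{-B(P(\bar q)+O(\eta))}d\mu\ \text{ on }O^r,\qquad\mu(O^r)=e^{O(\eta)B}. \tag{15}$$

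Taking $P(\bar q)=R(\bar z)$ proves the last assertion of the lemma.

On the box, $\mu$ is within a factor $e^{\eta B}$ of a product measure. Each factor is Lebesgue measure or $e^{-\beta t/\ell}d\ell$, so it has a nondecreasing density on a bounded interval. Such a measure has Poincaré constant at most the squared length of the interval: compare $u$ with its value at the right endpoint, and apply the Cauchy–Schwarz inequality and Fubini's theorem.

Poincaré inequalities pass to products, and $|\partial_{\xi_i}u|\le|\partial_{h_i}u|$ because $\kappa_i\ge1$. Hence there is a number $u_O$ with

$$\int_{O^r}(u-u_O)^2d\mu\le e^{B(P(\bar q)+O(\eta))}\,\mathcal E(u). \tag{16}$$

*Chaining:* Let $L=1+\max\{P(z,\lambda)\mid z\in K,\ \lambda\in[0,\Lambda]^m\}$, and let $q^*\in\Gamma$ consist of $z^*$ and its multiplier. Cover the compact set $\Gamma\cap\{P\le L+d+1\}$ by finitely many sets $O$, including a set $O_*$ centered at $q^*$. By compactness, their cells cover the core when $r$ is small.

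Suppose that $O$ and $O'$, with centers $\bar q$ and $\bar q'$, share a point of $\Gamma$. For small $r$, the intersection of their cells contains a smaller cell centered at that point. So (15) and (16) give

$$|u_O-u_{O'}|^2\le e^{B(\max(P(\bar q),P(\bar q'))+O(\eta))}\,\mathcal E(u).$$

If $O^r$ meets the core, then $P(\bar q)\le L$. Put $a_1=P(\bar q)+d+\eta$. By (6), $\bar z$ and $z^*$ lie in one component of $\{R\le a_1\}$. The projection of the compact set $\Gamma\cap\{P\le a_1\}$ onto $\{R\le a_1\}$ has convex fibers, because $P$ is convex in $\lambda$. Thus the preimage of that component is connected, and it contains $\bar q$ and $q^*$.

It follows that $O$ is joined to $O_*$ by a chain of members of the cover, in which consecutive members share a point of $\Gamma$ and all centers satisfy $P\le a_1+\eta$. Summing along the chain and using (15) and (16), we obtain

$$\int_{O^r}(u-u_{O_*})^2e^{-V}\le e^{B(d+O(\eta))}\,\mathcal E(u).$$

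Summation over the cells bounds the integral over the core. Lemma 1, applied to $u-u_{O_*}$, and Young's inequality extend the bound to $D$. This proves (14).

For $\theta=0$, omit $\kappa$ from $\mu$, and take as cells the intersections of the core with finitely many standard cubes covering $K$. These are boxes in the coordinates $(h,\ell,v)$, and $P^r$ is bounded on them. So the local estimates hold with factors $e^{CB}$. If two cubes share a point of $K$, their cells share a fixed ball for small $r$. Since $K$ is connected, chaining and Lemma 1 apply as before. ∎

*Lemma 4:* Almost surely, the process (3) never leaves $D$. Suppose also that vi) holds and that either

$$\theta=1,\quad\limsup\frac{dB}{\log\tau}<1,\qquad\text{or}\qquad\theta=0,\quad B=o(\log\tau),$$

where $dB$ is the product of $d$ and $B$. Then the total variation distance between the law of $z_\tau$ and $\pi_\tau$ tends to zero.

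*Proof:* Suppose first that the initial law has a smooth density of compact support in $D$. Exhaust $D$ by smooth relatively compact open sets $D_k$. Let $u_k$ be the density, relative to $\pi_\tau$, of the process killed on leaving $D_k$, and put $H=\int u_k^2\,d\pi_\tau$. The forward equation gives

$$\dot H=-\frac2\beta\int\|\nabla u_k\|^2d\pi_\tau+\int u_k^2\Big(\partial_\tau V-\int\partial_\tau V\,d\pi_\tau\Big)d\pi_\tau.$$

Apply Lemma 2 to $u_k$ and to $1$, and then use Young's inequality. With $\varepsilon=Ce^{(1-\theta)CB}(\sigma+\dot B)$, this yields

$$\dot H\le-\frac1\beta\int\|\nabla u_k\|^2d\pi_\tau+(\varepsilon B+\beta\varepsilon^2)H. \tag{17}$$

On bounded time intervals, the time integral of $\int\|\nabla u_k\|^2d\pi_\tau$ is therefore bounded independently of $k$.

By the decay of $e^{-V}$ at $\partial D$, there are cutoffs $0\le\chi_j\le1$ in $C_c^\infty(D)$ with $\chi_j\to1$ and $\int\|\nabla\chi_j\|^2d\pi_\tau\to0$, locally uniformly in $\tau$. For large $k$,

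$$\frac d{d\tau}\int\chi_ju_k\,d\pi_\tau=-\frac1\beta\int\nabla\chi_j\cdot\nabla u_k\,d\pi_\tau.$$

Letting $k\to\infty$ and then $j\to\infty$ shows that no mass is lost.

Now impose the additional hypotheses. We have $\operatorname{Var}_{\pi_\tau}(u_k)\ge H-1$. By (14) and (17), there are $0<a<a'<1$ such that

$$\dot H\le-\tau^{-a}(H-1)+\tau^{-a'}H$$

for large $\tau$. Hence $H\le1+o(1)$ uniformly in $k$. By monotone convergence, the density $u$ of the unkilled process satisfies $\int(u-1)^2d\pi_\tau\to0$, which implies the assertion.

For a process started at a point, consider its law shortly after $\tau_0$, on the event that it has not left $D$. This law is absolutely continuous and has mass arbitrarily close to one. Approximate it in $L^1$ by smooth densities of compact support. Since the evolution contracts total variation, both assertions follow. ∎

It remains to locate the mass of $\pi_\tau$. We use the convention $\infty\cdot0=0$.

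*Lemma 5:* Assume vii). If $\theta=1$, put $c=0$. If $\theta=0$, assume that

$$c=\lim_{\tau\to\infty}\frac{\log(1/r)}{\nu\beta}\in[0,\infty] \tag{18}$$

exists. Suppose that $J=F+c\,n_+$ has a finite minimum on $S$. Then the $\pi_\tau$-measure of every neighborhood of $\arg\min_SJ$ tends to one.

*Proof: Lower Bound:* Let $\bar z$ minimize $J$ on $S$, with multiplier $\bar\lambda$. Fix $\eta>0$ and put $a=\eta/\sqrt s$. In standard coordinates at $\bar z$, consider the box

$$a<\xi_i+\bar\lambda_i<2a,\qquad a<\ell_j<2a,\qquad|v_k|<a.$$

By v), $\rho/a\to0$ and $t/a\to0$. By (8), $P^r\le Ca^2$ on the box, so $Q\le F(\bar z)+C\eta^2+o(1)$ there. By vii), the box has measure $e^{-o(\beta)}$ with respect to $\kappa\,dz$.

On the box, $\kappa_i\le C/w$ if $\bar\lambda_i>0$, and $\kappa_i\le2$ otherwise. Thus its Lebesgue measure is at least $w^{n_+(\bar z)}e^{-o(\beta)}$. For either value of $\theta$, letting $\eta\to0$ gives

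$$\liminf\beta^{-1}\log\int_De^{-V}\ge-\min_SJ. \tag{19}$$

*Upper Bound:* By (9), for each $a_0>0$ the integral over $\{P^r\ge a_0\}$ decays faster than every power of $e^{-\beta}$. By (10), this disposes of a neighborhood of each point of $K\setminus S$.

Let $\bar z\in S$, with multiplier $\bar\lambda$. Take a small neighborhood on which $F\ge F(\bar z)-\eta$, and consider its intersection with $\{P^r<a_0\}$. By (9), this set has bounded measure with respect to $\kappa\,dz$.

If the neighborhood, $a_0$, and $r$ are small, iii) forces $\lambda^r_i\ge\bar\lambda_i/2$ on this set. Hence $h_i\le Cw$ whenever $\bar\lambda_i>0$, and the set has Lebesgue measure at most $Cw^{n_+(\bar z)}$. For either value of $\theta$, the integral over the neighborhood therefore satisfies

$$\limsup\beta^{-1}\log\int e^{-V}\le-J(\bar z)+\eta.$$

A closed set disjoint from $\arg\min_SJ$ is thus covered by finitely many neighborhoods, each negligible in comparison with (19). ∎

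We can now state the main theorems. Convergence to a set means that the distance to it tends to zero in probability.

*Theorem 1 (The Uncorrected Function):* Assume i)–vii), $\theta=0$, and $\beta s=o(\log\tau)$.

a) If the limit (18) exists and $\min_S(F+c\,n_+)<\infty$, then $z_\tau$ converges to $\arg\min_S(F+c\,n_+)$.

b) If $\log(1/r)/(\beta s)\to\infty$, then $z_\tau$ converges to $\arg\min_K\|\nabla_yf\|$. This case occurs whenever $r\le\tau^{-a}$ for some $a>0$.

c) A schedule of this kind for which (18) exists gives convergence to $S^*$ for every problem satisfying i)–iv) if and only if $c=0$.

*Proof:* Part a) follows from Lemmas 4 and 5.

For b), fix $\eta\in(0,1)$ and let $R_1=\min_K\|\nabla_yf\|^2$. The set where some $\lambda^r_i\ge\eta$ has volume $O(w)$, and $e^{-V}\le e^{C\beta}$. Its contribution to $\int e^{-V}$ therefore decays faster than every power of $e^{-B}$. Outside this set, $E\ge\|\nabla_yf\|^2-C\eta-o(1)$. On a suitable fixed ball in $D$, eventually $E\le R_1+\eta$. As $\eta$ is arbitrary, $\pi_\tau$ concentrates on $\arg\min_K\|\nabla_yf\|$, and Lemma 4 applies.

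Sufficiency in c) follows from a). For necessity, take Example 1 of Section III and multiply $F$ by a positive number less than $c/5$. ∎

*Theorem 2 (The Corrected Function):* Assume i)–v) and $\theta=1$.

a) If vi) and vii) hold and $\limsup d\beta s/\log\tau<1$, then $z_\tau$ converges to the set $S^*$ of global solutions of (1).

b) Suppose that $S^*$ lies in one component of $S$, as it does when the solution is unique. If $\liminf d\beta s/\log\tau>1$, then with positive probability $\liminf\operatorname{dist}(z_\tau,S^*)>0$.

*Proof:* Part a) follows from Lemmas 4 and 5. We prove b).

*Choice of a Trap:* Take $z^*\in S^*$ in (6). Choose $d'\in(0,d)$ and $\gamma\in(0,1/2)$ such that

$$(d'-3\gamma)B\ge(1+\gamma)\log\tau\qquad\text{for large }\tau. \tag{20}$$

There is $z_1\in K$ such that $z_1$ and $z^*$ lie in different components of the compact set $\{R\le R(z_1)+d'\}$. This set therefore splits into disjoint compact sets $A\ni z_1$ and $A'\supset S^*$.

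Let $\Omega$ be a bounded open neighborhood of $A$ whose closure misses $A'$. Choose $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ and $\chi=1$ near $A$. Put

$$R_0=\min_AR,\qquad d\tilde\pi=e^{BR_0-V}dz.$$

On $K\cap\operatorname{supp}\nabla\chi$ we have $R>R_0+d'$. By (9), (10), and the last assertion of Lemma 3, for large $\tau$,

$$\int\|\nabla\chi\|^2d\tilde\pi\le\tfrac14e^{-(d'-\gamma)B},\qquad\tilde\pi(\{\chi=1\})\ge e^{-\gamma B/2}. \tag{21}$$

*The Effect of Cooling:* If $|u|\le1$ and $0\le\zeta\le1$, then

$$\int u^2(E-R_0)\,d\tilde\pi\le\zeta\int u^2d\tilde\pi+\frac CBe^{-B\zeta}. \tag{22}$$

To see this, put $v=B(E-R_0-\zeta)^+$. The left side exceeds the first term on the right by at most $B^{-1}e^{-B\zeta}\int ve^{-v}\kappa\,dz$. Since $B\ge1$ and $E\ge P^r-C$, we have $ve^{-v}\le e^{-v/2}\le Ce^{-P^r/2}$. Now (9) applies.

*The Backward Estimate:* Let $\tau_0<\tau_1<T$, with $\tau_1$ large. Take the cutoffs $\chi_k$ of Lemma 4 and smooth open sets $\Omega_k\Subset\Omega\cap D$ containing the support of $\chi\chi_k$. Let $U_k(\tau,z)$ be the expectation of $(\chi\chi_k)(z_T)$ for the process started at $(\tau,z)$ and killed on leaving $\Omega_k$.

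Put $u=\chi\chi_k-U_k$, extended by zero, and $H=\int u^2d\tilde\pi$. Then $|u|\le1$ and $H(T)=0$. The backward equation gives

$$-\dot H=\frac2\beta\int\nabla u\cdot\big(\nabla(\chi\chi_k)-\nabla u\big)\,d\tilde\pi+\int u^2(\partial_\tau V-\dot BR_0)\,d\tilde\pi.$$

For fixed $T$ and large $k$, (21) gives $\int\|\nabla(\chi\chi_k)\|^2d\tilde\pi\le e^{-(d'-\gamma)B}$ on $[\tau_1,T]$. Apply (12), (22), and Young's inequality, noting that $\beta\sigma^2\le B\sigma$ for large $\tau$. With a constant $C_1$ independent of $T$ and $k$, we obtain

$$-\dot H\le e^{-(d'-\gamma)B}+(\dot B\zeta+C_1\sigma B)H+C_1\frac{\dot B}Be^{-B\zeta} \tag{23}$$

for every $\zeta\in[0,1]$. Choose

$$\zeta(\tau)=2\gamma-\int_\tau^\infty\Big(C_1\frac{\dot B}{B^2}+C_1\sigma+(\tau')^{-1-\gamma}\Big)d\tau'.$$

The integral converges by monotonicity of the schedules. So $\gamma\le\zeta\le2\gamma$ on $[\tau_1,\infty)$ if $\tau_1$ is large.

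By (20), $e^{-(d'-\gamma)B}\le\tau^{-1-\gamma}e^{-B\zeta}$. Differentiation now shows that $e^{-B\zeta}$ satisfies the reverse of inequality (23). Comparing backward from $T$, we conclude that

$$H(\tau_1)\le e^{-\gamma B(\tau_1)}.$$

*Conclusion:* Let $U(z)$ be the probability that the process started at $(\tau_1,z)$ stays in $\Omega$ forever. The function $U_k(\tau_1,\cdot)$ is at most the probability of staying in $\Omega$ until $T$. Letting $k\to\infty$ and then $T\to\infty$, and using (21), we have at time $\tau_1$

$$\int_{\{\chi=1\}}(1-U)^2d\tilde\pi\le e^{-\gamma B}<\tilde\pi(\{\chi=1\}).$$

Hence $U>0$ on a set of positive Lebesgue measure. The diffusion is nondegenerate and $D$ is connected, so $z_{\tau_1}$ has a positive density on $D$. With positive probability, the process therefore stays in $\Omega$ after $\tau_1$, at a positive distance from $S^*$. ∎

The two theorems show how much of the freedom of rates in [1] survives under annealing. The parameter $t$ may decrease arbitrarily fast. So may $r$, once the term (4) is added. The parameter $s$ is limited by the critical depth.

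## III. Examples

The following examples are worked out exactly.

*Example 1:* The second test problem of [1] has

$$F=2x_1+2x_2-3y_1-3y_2-60,\qquad f=\sum_{i=1}^2(y_i-x_i+20)^2.$$

The leader's constraints are $0\le x_i\le50$ and $x_1+x_2+y_1-2y_2\le40$. The follower's are $-10\le y_i\le(x_i-10)/2$; we omit the redundant bounds $y_i\le20$. Thus $K$ is a product of two quadrilaterals, cut by a hyperplane that passes through no vertex, and i)–iv) hold.

For $x_i$ in $[0,10]$, $[10,30]$, and $[30,50]$, the response is $-10$, $x_i-20$, and $(x_i-10)/2$, respectively. The corresponding contributions $2x_i-3y_i-30$ to $F$ are $2x_i$, $30-x_i$, and $x_i/2-15$. The number $n_+$ counts the coordinates $x_i$ outside $[10,30]$.

The optimal value is therefore $0$, as is known; see, e.g., [16]. It is attained at $x=(0,30)$, where $n_+=1$, and at $x=(0,0)$, where $n_+=2$. Among feasible points with $n_+=0$, one minimizes $60-x_1-x_2$ on $[10,30]^2$ subject to $2x_1-x_2\le20$. This gives $x=(25,30)$ and $F=5$.

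By Theorem 1a), the uncorrected process converges to $(0,30,-10,10)$ if $0<c<5$. If $c>5$, which includes all polynomial and exponential schedules for $r$, it converges to the nonoptimal point $(25,30,5,10)$. This happens to be the point tabulated in [1]. With the same schedules, the corrected process converges to the global solutions.

*Example 2:* Let $F=x$ and $f=\frac12(y-x^2)^2$. Give the leader the constraints $-1\le x\le1$ and $y\ge1/4$, and the follower the constraint $y\le2$. Then $R=(y-x^2)^2$, the feasible set consists of two disjoint arcs, and the unique solution is $(-1,1)$.

Every point of $K$ can be joined to one of the arcs without increasing $R$. The arcs are joined along $y=1/4$ at height $1/16$, and $R\ge1/16$ on the line $x=0$. Hence $d=1/16$.

Take $\beta=s=(a\log\tau)^{1/2}$ and $r=t=e^{-\tau}$. The corrected process converges to the solution if $0<a<16$, and is trapped elsewhere with positive probability if $a>16$.

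*Example 3:* Assumption vii) cannot be omitted. Let $F=x$ and $f=\frac12x^2y^2$, with $-1\le x\le1$ for the leader and $-1\le y\le1$ for the follower. The solution is $(-1,0)$. Take $r=t=e^{-\tau}$, $s=(\log\tau)^{1/2}$, and $\beta=\log\log\log\tau$.

The integral of $e^{-V}$ near the solution is at most $e^{C\beta}B^{-1/2}$. Over the rectangle $|x|\le B^{-1/4}$, $|y|\le1/2$, it is at least $e^{-C\beta}B^{-1/4}$. Since $\beta=o(\log B)$, Lemma 4 shows that the probability of being near the solution tends to zero.

Some limitations should be stated. The theorems concern continuous time. The drift still becomes stiff as $r\to0$, and we prove nothing about time discretization. Logarithmic cooling is slow, so the results establish global convergence and its threshold, not computational efficiency. The boundary case $d\beta s/\log\tau\to1$ and problems violating iii) or iv) remain open.

## References

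[1] E. Aiyoshi and K. Shimizu, "A solution method for the static constrained Stackelberg problem via penalty method," *IEEE Trans. Automat. Contr.*, vol. AC-29, pp. 1111–1114, 1984.

[2] F. Facchinei, H. Jiang, and L. Qi, "A smoothing method for mathematical programs with equilibrium constraints," *Math. Program.*, vol. 85, pp. 107–134, 1999.

[3] X. Jiang, J. Li, M. Hong, and S. Zhang, "A barrier function approach for bilevel optimization with coupled lower-level constraints: Formulation, approximation and algorithms," arXiv:2410.10670, 2024.

[4] T. Hong and P. Grigas, "A barrier-metric first-order method for linearly constrained bilevel optimization," arXiv:2605.11476, 2026.

[5] A. Mitsos, P. Lemonidis, and P. I. Barton, "Global solution of bilevel programs with a nonconvex inner program," *J. Global Optim.*, vol. 42, pp. 475–513, 2008.

[6] K. H. Sahin and A. R. Ciric, "A dual temperature simulated annealing approach for solving bilevel programming problems," *Comput. Chem. Eng.*, vol. 23, pp. 11–25, 1998.

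[7] S. Geman and C.-R. Hwang, "Diffusions for global optimization," *SIAM J. Contr. Optim.*, vol. 24, pp. 1031–1043, 1986.

[8] B. Hajek, "Cooling schedules for optimal annealing," *Math. Oper. Res.*, vol. 13, pp. 311–329, 1988.

[9] R. A. Holley, S. Kusuoka, and D. W. Stroock, "Asymptotics of the spectral gap with applications to the theory of simulated annealing," *J. Funct. Anal.*, vol. 83, pp. 333–347, 1989.

[10] A. Frigerio and G. Grillo, "Simulated annealing with time-dependent energy function," *Math. Z.*, vol. 213, pp. 97–116, 1993.

[11] D. Geman, S. Geman, C. Graffigne, and P. Dong, "Boundary detection by constrained optimization," *IEEE Trans. Pattern Anal. Machine Intell.*, vol. 12, pp. 609–628, 1990.

[12] J. Yao, "On constrained simulation and optimization by Metropolis chains," *Statist. Probab. Lett.*, vol. 46, pp. 187–193, 2000.

[13] M. Fixman, "Classical statistical mechanics of constraints: A theorem and application to polymers," *Proc. Nat. Acad. Sci. USA*, vol. 71, pp. 3050–3053, 1974.

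[14] N. Bou-Rabee and M. C. Holmes-Cerfon, "Sticky Brownian motion and its numerical solution," *SIAM Rev.*, vol. 62, pp. 164–195, 2020.

[15] G. J. Minty, "Monotone (nonlinear) operators in Hilbert space," *Duke Math. J.*, vol. 29, pp. 341–346, 1962.

[16] V. Visweswaran, C. A. Floudas, M. G. Ierapetritou, and E. N. Pistikopoulos, "A decomposition-based global optimization approach for solving bilevel linear and quadratic programs," in *State of the Art in Global Optimization*. Dordrecht: Kluwer, 1996.
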